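# Minimax Optimality of Rademacher Multipliers in the Dependent Wild Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the marginal law of the multipliers governs the rate at which a two-sided dependent wild bootstrap (DWB) test approaches its nominal level. The scores have $2+\delta$ moments, $0<\delta\le1$, and may be skewed, nonstationary and serially dependent. For every non-Rademacher multiplier law with four moments, including the Mammen and Gaussian laws, the worst-case level error is at least of the Berry–Esseen order $T^{-\delta/2}$. Rademacher multipliers achieve its square, $T^{-\delta}$, without any symmetry of the data. We prove this for Gaussian-copula Rademacher multipliers when $\delta<1/2$, or $\delta<1/3$ if the studentizer is recomputed, and for blockwise multipliers when $\delta<1$. For the classical wild bootstrap with independent data it holds for all $\delta\le1$ under a mild density condition, so three moments give an error of order $1/T$. No test whose local power has nonzero curvature can improve on $T^{-\delta}$. The Rademacher law is therefore the only multiplier law that attains the minimax rate.

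## 1 Introduction

The wild bootstrap of Wu (1986), Liu (1988) and Mammen (1993) leaves the distribution of its multipliers to the user. Classical higher-order theory recommends matching the third moment. Simulations nevertheless favor the Rademacher law for two-sided tests, even when the errors are strongly skewed. The available explanations are partial. Rademacher multipliers give exact tests for independent symmetric errors (Davidson and Flachaire, 2008). For skewed errors with many moments, Edgeworth expansions give two-sided errors of the same order for the competing laws, and only the coefficients differ (Djogbenou, MacKinnon and Nielsen, 2019).

The same question arises for the dependent wild bootstrap (DWB) of Shao (2010). Nishi and Yamagata (2026) threshold a latent Gaussian process to obtain dependent multipliers with any normalized two-point law. They pair these with a matched heteroskedasticity- and autocorrelation-consistent (HAC) studentizer. In their experiments with skewed innovations, dependent Rademacher multipliers control size better than Mammen or Gaussian multipliers with matched covariances. Their first-order theory does not distinguish between the laws, and they leave higher-order analysis to later work.

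This paper separates the laws by rates. We study the error in rejection probability (ERP), the absolute difference between actual and nominal level, over scores with $2+\delta$ moments. There are three results.

1. Two-sided Rademacher tests attain an ERP of order $T^{-\delta}$, under serial dependence (Theorem 1) and under independence (Theorem 2).
2. Every other multiplier law has worst-case ERP at least of order $T^{-\delta/2}$, for any bandwidth $o(T)$ and for fixed or recomputed studentization (Theorem 3).
3. The rate $T^{-\delta}$ is minimax among all tests whose local power has nonzero curvature (Theorem 4).

The mechanism is simple. With $2+\delta$ moments, an observation of size $\sqrt T$ can appear with probability of order $T^{-\delta/2}$. Any multiplier with $|\xi_t|\ne1$ misrepresents its magnitude. A two-sided sign-flip test, in contrast, remains exact when all but one of its independent summands are symmetric, because a global sign change absorbs the exception. We expand the rejection probability in the number of non-Gaussian summands. This identity removes the whole first-order term, and what remains is quadratic. No Edgeworth expansion is involved, and under our conditions none need exist.

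Several earlier results are close to ours. Hall and Wang (2004) find the exact rate of normal approximation for Student's statistic under weak moments. Bloznelis and Putter (2003) obtain an $o(T^{-1/2})$ error for the bootstrap-$t$ with three moments. Müller (2020) shows that this bootstrap gives no refinement for Pareto-type tails with between two and three moments, and obtains a refinement by modeling the tails. We impose no tail model. The gains of two-sided intervals in Hall (1988), and of the block bootstrap in Götze and Künsch (1996), require many more moments. Cavaliere, Georgiev and Taylor (2013) and Canay, Romano and Shaikh (2017) prove first-order validity of sign changes under infinite variance and approximate symmetry, respectively.

The closest precedent for a squared error is the HulC interval of Kuchibhotla, Balakrishnan and Wasserman (2024), a relative of Hartigan's (1969) typical values. Its coverage error is quadratic in the median bias. It uses a fixed number of independent batches and is asymptotically wider than the Wald interval. To our knowledge, the squared rate is new for the wild bootstrap even with iid data, as are the uniqueness of the Rademacher law and the matching lower bound.

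Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Setup and Testing Framework

Throughout, $\delta\in(0,1]$ and $q=2+\delta$. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. The standard normal density is $\phi$, and $\bar\Phi=1-\Phi$.

### 2.1 Two-sided bootstrap tests

Let $g_1,\dots,g_T$ be scalar scores evaluated under the null. Let $h_t$ be a vector of auxiliary scores of fixed dimension, and put $w_t=(g_t,h_t')'$. Bars denote sample means.

Let $(\xi_{jt})_{t\le T}$, $j=1,\dots,B$, be independent copies of a multiplier process that is independent of the data. The multipliers have mean zero, unit variance and covariances $K_{ts}=\mathbb E\xi_t\xi_s$. Set $\xi_{0t}=1$. The observed and bootstrap sums are

$$
S_0=\frac1{\sqrt T}\sum_{t=1}^Tg_t,\qquad
S_j=\frac1{\sqrt T}\sum_{t=1}^T\xi_{jt}(g_t-\pi_t'\bar h),\quad j=1,\dots,B, \tag{1}
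$$

where the nonrandom vectors $\pi_t$ represent recentering or nuisance estimation. The matched-HAC studentizers are

$$
V_j=\frac1T\sum_{t,s=1}^TK_{ts}(\xi_{jt}g_t+e_{jt})(\xi_{js}g_s+e_{js}),\quad j=0,\dots,B, \tag{2}
$$

where $e_{jt}$ collects the corresponding corrections. Recomputed studentization uses $z_j=S_j/V_j^{1/2}$. Fixed studentization divides all sums by the same number, so in that case we take $z_j=S_j$.

The *symmetric test* rejects when $|z_0|$ is among the $k$ largest of $|z_0|,\dots,|z_B|$. It is the bootstrap Wald or LM test of nominal level $\alpha=k/(B+1)$. The *equal-tail test* rejects when $z_0$ is among the $k$ largest or the $k$ smallest of $z_0,\dots,z_B$, and has $\alpha=2k/(B+1)$. In both cases $0<\alpha<1$ and ties are broken at random. We write

$$\mathrm{ERP}=|\mathbb P(\text{reject})-\alpha|,$$

so under-rejection and over-rejection both count as error.

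### 2.2 Examples

**A scalar estimating equation.** To test $\theta=\theta_0$ in $\mathbb Eg_t(\theta)=0$, take $g_t=h_t=g_t(\theta_0)$ and compute $V_j$ from the demeaned scores of draw $j$. With $\pi_t=1$ this is the restricted $z$-test of Nishi and Yamagata (2026). With $\pi_t=0$ the multipliers act on the uncentered null scores. Neither smoothness in $\theta$ nor identification is needed, and inverting the test gives a confidence set whose coverage error is the ERP.

**Linear regression.** Let $y_t=x_t'\theta+u_t$, with nonrandom bounded regressors such that $Q=T^{-1}\sum_tx_tx_t'$ has a bounded inverse. For the single restriction $a'\theta=a_0$, take $g_t=a'Q^{-1}x_tu_t$ and $h_t=x_tu_t$. The unrestricted residual bootstrap is (1) with $\pi_t=(a'Q^{-1}x_t)Q^{-1}x_t$. The restricted one has $\pi_t=(a'Q^{-1}x_t)C_1(C_1'QC_1)^{-1}C_1'x_t$, where the columns of $C_1$ form a basis of $a^\perp$.

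## 3 Asymptotic Results

### 3.1 Dependent Rademacher multipliers

We measure dependence as in Wu (2005). Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent random elements. For a function $U$ of this sequence, $U^{(i)}$ denotes its value when $\varepsilon_i$ is replaced by an independent copy $\varepsilon_i'$. Fix $M\ge12$ and $\rho\in(0,1)$.

**Assumption 1 (Scores).**

(i) Each $w_t$ is a function of $(\varepsilon_i)_{i\le t}$, which may depend on $t$ and $T$, with $\mathbb Ew_t=0$ and $\|w_t\|_q\le M$.

(ii) $\|w_t-w_t^{(i)}\|_q\le M\rho^{t-i}$ for $i\le t$.

(iii) $\operatorname{Var}(\sum_{t\in I}g_t)\ge|I|/M-M$ for every interval $I\subset\{1,\dots,T\}$.

(iv) $|\pi_t|\le M$, and for $\pm1$ multipliers $|e_{jt}|\le M(|\bar w|+|T^{-1}\sum_s\xi_{js}w_s|)$.

Part (iv) holds in both examples for large enough $M$. Parts (i)–(iii) allow ARMA processes and contractive nonlinear autoregressions, with time-varying scale and skewness. They involve no Cramér condition.

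**Assumption 2 (Multipliers).** The multipliers take the values $\pm1$, and $(-\xi_t)$ has the same law as $(\xi_t)$. For an integer bandwidth $b$,

$$\max_t\sum_s|K_{ts}|\le Mb,\qquad \sum_{t<T}\mathbb P(\xi_t\ne\xi_{t+1})\le MT/b.$$

The dependent Rademacher multipliers of Nishi and Yamagata (2026) satisfy this assumption. For them, $K_{ts}=(2/\pi)\arcsin e^{-(t-s)^2/b^2}$, and the switching probability is $\pi^{-1}\arccos e^{-1/b^2}\le1/b$. The assumption also covers *blockwise multipliers*, which assign independent signs to consecutive blocks of length $b$ (Shao, 2011).

**Theorem 1 (Squared level error under serial dependence).** *Suppose that Assumptions 1 and 2 hold and that $T^\kappa\le b\le T^{1-\kappa}$ for some $\kappa>0$. There is a constant $C$, depending only on $B,M,\rho,\delta,\kappa$ and $\dim w_t$, for which the symmetric and equal-tail tests satisfy the following bounds.*

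*(i) With fixed studentization,*
$$\mathrm{ERP}\le C\left(T^{-\delta}+T^\kappa/b+b/T\right).$$

*(ii) With recomputed studentization,*
$$\mathrm{ERP}\le C\left(T^{-\delta}+T^\kappa/b+T^\kappa\sqrt{b/T}\right).$$

*(iii) Let the multipliers be blockwise and let $\pi_t=0$. Take $z_j=S_j+\eta Z_j$, where $\eta=T^{-1/2}\log^2T$ and $Z_0,\dots,Z_B$ are auxiliary independent standard normal variables. Then*
$$\mathrm{ERP}\le C\left(T^{-\delta}+T^\kappa/b\right).$$

None of the bounds contains $T^{-\delta/2}$. The vanishing perturbation in (iii) breaks near-ties at random and takes the place of a Cramér condition.

### 3.2 The serially independent case

For the classical wild bootstrap, the bound is uniform in the level and in the number of draws, and no perturbation is needed.

**Assumption 3 (Independent scores).** The $g_t$ are independent, with $\mathbb Eg_t=0$ and $\|g_t\|_q\le M$. The law of each $g_t$ dominates $M^{-1}$ times Lebesgue measure on $[-M^{-1},M^{-1}]$.

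**Theorem 2 (Classical Rademacher wild bootstrap).** *Suppose that Assumption 3 holds, the multipliers are iid Rademacher, and $\pi_t=0$. Let $\hat p$ lie between $\mathbb P^*(|S_1|>|S_0|)$ and $\mathbb P^*(|S_1|\ge|S_0|)$, where $\mathbb P^*$ is probability given the data. Then*

$$\sup_{0<\alpha<1}|\mathbb P(\hat p\le\alpha)-\alpha|\le CT^{-\delta},$$

*where $C$ depends only on $M$. The same bound holds for the ERP of the symmetric test, for all $B$ and $k$.*

Using Student's statistic gives the same test, because $\sum_tg_t^2$ is invariant under sign changes. Some smoothness condition is necessary when $\delta>1/2$. For centered Bernoulli scores, $\mathbb P^*(|S_1|\ge|S_0|)$ is a function of the number of successes and has an atom of size at least $cT^{-1/2}$.

### 3.3 Other multiplier laws

The lower bounds already hold for iid data in the first example of Section 2.2. Let $\mathcal P_T$ be the set of iid laws for $(g_t)$ that satisfy Assumptions 1(i)–(iii) and 3.

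**Theorem 3 (Uniqueness of the Rademacher law).** *Let each $\xi_t$ have a fixed non-Rademacher law $F$ with mean zero, variance one and a finite fourth moment. Suppose that*

$$\max_t\sum_s\left\{|K_{ts}|+|\operatorname{Cov}(\xi_t^2,\xi_s^2)|\right\}=o(T).$$

*Fix $B\ge2$, and consider the symmetric test with $\pi_t\equiv0$ or $\pi_t\equiv1$ and either studentization. There is a level $\alpha=k/(B+1)$ at which*

$$\liminf_{T\to\infty}T^{\delta/2}\sup_{\mathcal P_T}\mathrm{ERP}>0.$$

*With recomputed studentization and $F(\{0\})=0$, this holds at every level $\alpha=k/(B+1)<1/2$.*

The theorem covers the Gaussian DWB and every asymmetric two-point law in the Gaussian-copula construction, at any bandwidth $b=o(T)$.

**Remark 1 (Mammen multipliers).** The proof computes the limiting rejection probability given one dominant observation. For Mammen multipliers with recomputed studentization, the limiting symmetric $p$-value is

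$$0.724\,\bar\Phi(0.618N)+0.276\,\bar\Phi(1.618N),$$

where $N$ is standard normal. For a positive outlier, the upper-tail $p$-value is the second term alone. As $B\to\infty$, the nominal 5% test then rejects with probability about 0.8% in symmetric form and 20.4% in equal-tail form. Both figures equal 5% for Rademacher multipliers.

The restricted regression experiment of Nishi and Yamagata (2026) shows the same pattern at $T=100$. They report 2.62% and 13.38% for Mammen, against 5.70% and 5.88% for Rademacher. The comparison is only qualitative, since their scores have all moments.

### 3.4 Minimax optimality

A test that ignores the data has zero ERP, so a lower bound needs a condition on power. For any test based on $g_1,\dots,g_T$, possibly randomized, let $\beta_T(\mu)$ be its rejection probability when the $g_t$ are iid $N(\mu/\sqrt T,1)$.

**Theorem 4 (Lower bound for all tests).** *Every sequence of tests with $\liminf_T|\beta_T''(0)|>0$ satisfies*

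$$\liminf_{T\to\infty}T^{\delta}\sup_{\mathcal P_T}\mathrm{ERP}>0.$$

The condition holds for every test that has the limiting local power of the two-sided $z$-test.

**Corollary 1 (Minimax rate).** *Fix a rational level $\alpha$ in the first example of Section 2.2. Among tests with $\liminf_T|\beta_T''(0)|>0$, the best attainable order of the worst-case ERP is $T^{-\delta}$. This holds over Assumption 1 for $\delta<1$ and over Assumption 3 for $\delta\le1$. In both cases a Rademacher wild bootstrap test attains the rate.*

The proof also shows that the limiting Gaussian local power is the same for all multiplier laws, so the gain in level accuracy costs no power to first order.

### 3.5 Bandwidth choice

Since $\kappa$ is arbitrary, Theorem 1 gives the following rates. The first row uses the bandwidth and studentization of the simulations in Nishi and Yamagata (2026).

| Implementation | Order of $b$ | Order of ERP bound | $O(T^{-\delta})$ for | $o(T^{-\delta/2})$ for |
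|---|---|---|---|---|
| Recomputed studentizer | $T^{1/3}$ | $T^{-\delta}+T^{-1/3+\kappa}$ | $\delta<1/3$ | $\delta<2/3$ |
| Fixed studentizer | $T^{1/2}$ | $T^{-\delta}+T^{-1/2+\kappa}$ | $\delta<1/2$ | $\delta<1$ |
| Blockwise, as in (iii) | $T^{1-\kappa}$ | $T^{-\delta}+T^{-1+2\kappa}$ | $\delta<1$ | $\delta\le1$ |

## 4 Conclusion

When scores have between two and three moments, the multiplier law changes the exponent of the level error of a two-sided wild bootstrap test. Rademacher multipliers double that exponent and reach the minimax rate. No other law does so, whether or not it matches skewness. This gives a theoretical reason to preserve the exact $\pm1$ marginal when serial dependence is introduced.

Some questions remain open. The constant in Theorem 1 depends on $B$, and we obtain uniformity in $B$ only under independence. We do not claim that the bandwidth terms are sharp. Joint restrictions and nonlinearly estimated nuisance parameters are not covered.

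## Appendix A. Mathematical Proofs

The positive constants $c$ and $C$ may change from line to line and depend only on the parameters allowed in the relevant theorem. We may assume that $T$ is large.

### A.1 Preliminary lemmas

Let $\mathcal F_i=\sigma(\varepsilon_l:l\le i)$ and $P_i=\mathbb E(\cdot\mid\mathcal F_i)-\mathbb E(\cdot\mid\mathcal F_{i-1})$. Since $P_iU=\mathbb E(U-U^{(i)}\mid\mathcal F_i)$, the martingale decomposition gives, for conjugate exponents $r,r'\in(1,\infty)$,

$$|\operatorname{Cov}(U,V)|\le\sum_i\|U-U^{(i)}\|_r\|V-V^{(i)}\|_{r'}. \tag{A.1}$$

In particular, $|\operatorname{Cov}(w_t,w_s)|\le C\rho^{|t-s|}$. Applying Burkholder's inequality to $\sum_ta_t'P_{t-i}w_t$ and summing over $i\ge0$ gives, for nonrandom $a_t$,

$$\Big\|\sum_ta_t'w_t\Big\|_q\le C\Big(\sum_t|a_t|^2\Big)^{1/2}. \tag{A.2}$$

We use two inequalities of Esseen (see Petrov, 1995). If $W$ has characteristic function $\varphi$, then for $y,\sigma>0$,

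$$\sup_x\mathbb P(|W-x|\le y)\le Cy\int_{|u|\le1/y}|\varphi(u)|\,du, \tag{A.3}$$

$$\sup_x|\mathbb P(W\le x)-\Phi(x/\sigma)|\le C\int_{|u|\le T}\frac{|\varphi(u)-e^{-\sigma^2u^2/2}|}{|u|}\,du+\frac C{\sigma T}. \tag{A.4}$$

Let $\psi(z)\in[0,1]$ be the rejection probability given $z=(z_0,\dots,z_B)'$. For both tests, $\psi$ is even and depends only on the signs of the numbers $z_0\pm z_j$. It has mean $\alpha$ under every exchangeable law. A *pattern* is a vector in $\{\pm1\}^{B+1}$ whose first coordinate is $1$. Throughout, $Z\sim N(0,I_{B+1})$ is independent of everything else.

**Lemma A.1 (One asymmetric summand).** *Let real variables $U_1,\dots,U_n$ and uniformly distributed patterns $v_1,\dots,v_n$ be mutually independent. If $U_2,\dots,U_n$ are symmetric, then $\mathbb E\psi(\sigma Z+\sum_rU_rv_r)=\alpha$ for every $\sigma\ge0$.*

*Proof.* Let $s_1,\dots,s_n$ be independent Rademacher signs. As $\psi$ is even, we may multiply its argument by $s_1$. The vector $s_1(Z,U_1,\dots,U_n)$ has the law of $(Z,s_1U_1,\dots,s_nU_n)$. The expectation therefore equals $\mathbb E\psi(\sigma Z+\sum_rU_rs_rv_r)$. The $s_rv_r$ are independent and uniform on $\{\pm1\}^{B+1}$, so this argument is exchangeable. ∎

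The next proof resamples one innovation at a time, in the spirit of Wu (2005) and Chatterjee (2008).

**Lemma A.2 (Smooth functions).** *Let Assumption 1 hold. For an interval $I$, put $X=\sum_{t\in I}w_t$, $\Omega=\operatorname{Var}X$ and $Y\sim N(0,\Omega)$.*

*(a) Let $U=\sum_{t\le\tau}A_tw_t$ and $V=\sum_{t>\tau}A_tw_t$, with nonrandom matrices $|A_t|\le s$. If $V^\circ$ is a copy of $V$ independent of $U$, then*
$$|\mathbb EF(U+V)-\mathbb EF(U+V^\circ)|\le Cs^2\|\nabla^2F\|_\infty.$$

*(b) If $H$ is real valued, $\nabla H$ is bounded and $|\nabla H(x)-\nabla H(y)|\le L|x-y|^\delta$, then*
$$|\mathbb E\{XH(X)\}-\Omega\,\mathbb E\nabla H(X)|\le CL|I|.$$

*(c) Let $F$ and its derivatives up to order five be bounded by one, and put $\Delta(A)=\mathbb EF(AX)-\mathbb EF(AY)$. If $|A|,|A^0|\le s$ and $s^2|I|\le1$, then*
$$|\Delta(A)|\le C|I|s^q,\qquad|\Delta(A)-\Delta(A^0)|\le C|I|s^{1+\delta}|A-A^0|.$$

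*Proof.* (a) For $i\le\tau$, let $V_i$ be $V$ with $\varepsilon_l$ replaced by $\varepsilon_l'$ for $i<l\le\tau$. Then $V_\tau=V$. As $i\to-\infty$, $V_i$ converges in $L^2$ to a copy of $V$ independent of $U$. Interchanging $\varepsilon_i$ and $\varepsilon_i'$ shows that $2\mathbb E\{F(U+V_i)-F(U+V_{i-1})\}$ equals

$$\mathbb E\{F(U+V_i)-F(U+V_{i-1})-F(U^{(i)}+V_i)+F(U^{(i)}+V_{i-1})\}.$$

Its modulus is at most $\|\nabla^2F\|_\infty\|U-U^{(i)}\|_2\|V_i-V_{i-1}\|_2\le Cs^2\rho^{\tau-i}\|\nabla^2F\|_\infty$. Sum over $i\le\tau$.

(b) Put $D_i=X-X^{(i)}$, so that $\|D_i\|_q\le C$. Since $X^{(i)}$ does not involve $\varepsilon_i$, we have $\mathbb E\{(P_iw_t)H(X^{(i)})\}=0$. With $U_{ti}=(P_iw_t)D_i'$, Taylor's formula and Hölder's inequality give

$$\mathbb E\{w_tH(X)\}=\sum_{i\le t}\mathbb E[(P_iw_t)\{H(X)-H(X-D_i)\}]=\sum_{i\le t}\mathbb E\{U_{ti}\nabla H(X)\}+O(L).$$

In the same way, $\sum_{i\le t}\mathbb EU_{ti}=\mathbb E(w_tX')$. It remains to bound the covariance of $U_{ti}$ and $\nabla H(X)$.

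Treat $(\varepsilon_i,\varepsilon_i')$ as one coordinate. Resampling coordinate $l$ changes $P_iw_t$ by at most $C\rho^{|l-i|}$ in $L^q$. It changes $w_r-w_r^{(i)}$ only if $r\ge\max(i,l)$, and then by at most $2M\rho^{r-\min(i,l)}$. Together with $\|U_{ti}\|_{q/2}\le C\rho^{t-i}$, this gives

$$\|U_{ti}-U_{ti}^{(l)}\|_{q/2}\le C\min(\rho^{t-i},\rho^{|l-i|}).$$

Also $\|\nabla H(X)-\nabla H(X^{(l)})\|_{q/\delta}\le CL$. The exponents $q/2$ and $q/\delta$ are conjugate, so (A.1) bounds the covariance by $CL\rho^{(t-i)/2}$. Sum over $i\le t$ and $t\in I$.

(c) Put $G(x)=F(Ax)$. Its Hessian is $\delta$-Hölder with constant $Cs^q$. Take $Y$ independent of $X$ and let $X_u=\sqrt uX+\sqrt{1-u}\,Y$. Then

$$2\frac d{du}\mathbb EG(X_u)=u^{-1/2}\mathbb E\{X'\nabla G(X_u)\}-(1-u)^{-1/2}\mathbb E\{Y'\nabla G(X_u)\}.$$

By Gaussian integration by parts, the subtracted term is $\operatorname{tr}\{\Omega\,\mathbb E\nabla^2G(X_u)\}$. By (b), applied given $Y$, the first term equals the same quantity up to $O(|I|s^q)$. This proves the first bound, which uses only three derivatives of $F$.

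For the second bound, let $A_u=A^0+u(A-A^0)$ and $H_l(x)=\partial_lF(A_ux)$. The derivative of $\Delta(A_u)$ is at most

$$|A-A^0|\sum_l|\mathbb E\{XH_l(X)\}-\mathbb E\{YH_l(Y)\}|$$

in modulus. By (b) and Gaussian integration by parts, each summand is at most $C|I|s^{1+\delta}+|\Omega|\,|\mathbb E\nabla H_l(X)-\mathbb E\nabla H_l(Y)|$. The first bound, applied to the second derivatives of $F$, bounds the last product by $C|I|^2s^{1+q}\le C|I|s^{1+\delta}$. ∎

Put $m=\lceil\log^2T\rceil$ and $\tilde w_t=\mathbb E(w_t\mid\varepsilon_{t-m},\dots,\varepsilon_t)$. Then $\|w_t-\tilde w_t\|_q\le C\rho^m$, which is smaller than any power of $T$. The array $\tilde w_t$ satisfies Assumption 1(i)–(iii) with a larger $M$. The *cells* are the consecutive intervals of length $\ell=L_0m$ in $\{1,\dots,T\}$, where the integer $L_0$ is chosen in the next lemma. Its conditioning argument follows Jirak (2016).

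**Lemma A.3 (Characteristic functions).** *There are constants $L_0$, $c_0$ and $c$ with the following property. Let $s\le c\ell^{-1/2}$ and let $a_t$ be nonrandom vectors. Suppose that on each of $N$ given cells, $a_t$ is constant and of the form $(\pm s,a')'$ with $|a|\le c_0s$. Let $\mathcal H$ be generated by the innovations at distance more than $m$ from these cells. Then*

$$\Big|\mathbb E\Big\{\exp\Big(\mathrm i\sum_ta_t'\tilde w_t\Big)\,\Big|\,\mathcal H\Big\}\Big|\le\exp(-cN\ell s^2).$$

*Proof.* Keep at least half of the cells, no two of them adjacent. In each kept cell $Q$, call the innovations at the first $\ell-m$ dates free. They affect only $X_Q=\sum_{t\in Q}a_t'\tilde w_t$. Let $\mathcal H_1\supset\mathcal H$ be generated by all innovations that are not free.

The characteristic function given $\mathcal H_1$ has modulus $\prod_Q|\mathbb E(e^{\mathrm iX_Q}\mid\mathcal H_1)|$. These factors are independent of one another and of $\mathcal H$. If $X_Q^\circ$ is obtained by resampling the free innovations, then

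$$\mathbb E|\mathbb E(e^{\mathrm iX_Q}\mid\mathcal H_1)|^2=\mathbb E\cos(X_Q-X_Q^\circ)\le1-\operatorname{Var}X_Q+\|\mathbb E(X_Q\mid\mathcal H_1)\|_2^2+C(\ell s^2)^{q/2}.$$

For small $c_0$, Assumption 1(iii) and (A.2) give $\operatorname{Var}X_Q\ge c\ell s^2$. Only the first $m$ and last $m$ terms contribute to $\mathbb E(X_Q\mid\mathcal H_1)$, so its second moment is at most $Cms^2$. For $L_0$ large and $\ell s^2$ small, the display is therefore at most $1-c\ell s^2$. Take square roots and multiply over $Q$. ∎

### A.2 Proof of Theorem 1

We condition on the multipliers, denoted collectively by $\xi$, and integrate over the data first.

**Step 1: Runs of the multipliers.** Let $v_t=(1,\xi_{1t},\dots,\xi_{Bt})'$. Let $\Gamma$ have first row zero and remaining rows $T^{-1}\sum_t\xi_{jt}\pi_t'$. Then

$$S=(S_0,\dots,S_B)'=\sum_tA_tw_t,\qquad A_t=T^{-1/2}(v_t,\,-\Gamma),\qquad|A_t|\le CT^{-1/2}.$$

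Cut $\{1,\dots,T\}$ after every multiple of $b$ and wherever $v_t$ changes. This produces *runs* $I_1,\dots,I_n$ with $|I_r|\le b$, $n\ge T/b$ and $\mathbb En\le CT/b$. Write $v_{[r]}$ and $A_{[r]}$ for the values on $I_r$, and put $X_r=\sum_{t\in I_r}w_t$ and $\Omega_r=\operatorname{Var}X_r$.

Given $\xi$, let $\mu$ be the law of $S$ and $\nu_r$ the law of $A_{[r]}X_r$. Let $\gamma_r=N(0,A_{[r]}\Omega_rA_{[r]}')$ for $r\ge1$, and $\gamma_0=N(0,\eta^2I)$.

A *sign average* is a variable $T^{-1}\sum_ta_t\prod_{j\in\mathcal J}\xi_{jt}$ with bounded nonrandom $a_t$ and nonempty $\mathcal J\subset\{1,\dots,B\}$. By Assumption 2, it has mean zero and second moment at most $Cb/T$.

Split the sample into four consecutive quarters. Let $\mathcal G$ be the event that the following three conditions hold:

- each pattern occupies at least a fraction $2^{-B-1}$ of each quarter;
- $|\Gamma|\le c_0$;
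- $n\le T/\log^3T$.

Pattern frequencies differ from $2^{-B}$ by linear combinations of sign averages. The inequalities of Chebyshev and Markov therefore give

$$\mathbb P(\mathcal G^c)\le C(b/T+b^{-1}\log^3T). \tag{A.5}$$

**Step 2: Smoothness.** Fix $\xi\in\mathcal G$. Consider either $\mu$, or a convolution over the runs in which each factor is $\nu_r$ or $\gamma_r$ and at most two factors are omitted. Let $f$ be the density of this law after convolution with $\gamma_0$. We claim that, for every multi-index $\beta$,

$$\int|\partial^\beta f|\le C_\beta. \tag{A.6}$$

For $u\in\mathbb R^{B+1}$, choose a pattern $v$ with $|u'v|=\sum_j|u_j|$. Discard the omitted runs and all dates outside the cells that lie within a single run. This removes at most $2b+n\ell=o(T)$ dates, so at least $cT/\ell$ cells with pattern $v$ remain.

Apply Lemma A.3 with $a_t=A_t'u$, to the whole sample or run by run. A Gaussian factor obeys the same bound, by Assumption 1(iii) and (A.2). Hence

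$$|\hat f(u)|\le e^{-c|u|^2}+CT^2\rho^m\qquad\text{for }|u|\le c\sqrt{T/\ell}.$$

For larger $u$, use $|\hat f(u)|\le e^{-\eta^2|u|^2/2}$ and $\eta^2T/\ell\ge c\log^2T$. It follows that $\int|u|^p|\hat f(u)|\,du\le C_p$ for every $p$, so all derivatives of $f$ are uniformly bounded.

Let $\bar f(x)=\int_{|y-x|\le1}f(y)\,dy$. Taylor's formula of degree $p\ge|\beta|$ and the equivalence of norms on polynomials give, for $0<\lambda\le1$,

$$|\partial^\beta f(x)|\le C_p\{\lambda^{-|\beta|-B-1}\bar f(x)+\lambda^{p+1-|\beta|}\}.$$

Taking $\lambda=\bar f(x)^{1/(p+B+2)}$ and $p$ large shows that $|\partial^\beta f|\le C_{\beta,\theta}\bar f^{\,\theta}$ for any $\theta<1$. By (A.2), $\int(1+|x|)^2\bar f(x)\,dx\le C$. Hölder's inequality now gives (A.6) once $2\theta/(1-\theta)>B+1$.

**Step 3: Expansion in the number of non-Gaussian runs.** Keep $\xi\in\mathcal G$ fixed, and write convolutions as products. Lemma A.2(a), applied at each boundary between runs, gives

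$$\Big|\int F\,d\Big(\mu-\prod_r\nu_r\Big)\Big|\le C\frac nT\|\nabla^2F\|_\infty.$$

Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,p-1$, and rescale it to width $\lambda$. By (A.6), convolution with this kernel changes the densities of $\gamma_0\mu$ and $\gamma_0\prod_r\nu_r$ by $O(\lambda^p)$ in $L^1$. Its convolution with $\psi$ has Hessian $O(\lambda^{-2})$. With $\lambda=T^{-\kappa/2}$ and $p\ge2/\kappa$, we obtain

$$\Big|\int\psi\,d\Big(\gamma_0\mu-\gamma_0\prod_r\nu_r\Big)\Big|\le CT^{\kappa-1}n.$$

Put $\Delta_r=\nu_r-\gamma_r$. Telescoping twice, as in Bergström (1951), gives

$$\prod_r\nu_r=\prod_r\gamma_r+\sum_r\Delta_r\prod_{l\ne r}\gamma_l+\sum_{r<r'}\Delta_r\Delta_{r'}\prod_{l<r}\nu_l\prod_{l>r,\,l\ne r'}\gamma_l,$$

where all indices range over $1,\dots,n$. Convolve with $\gamma_0$ and integrate $\psi$. Each term of the double sum becomes $\iint F(x+y)\,\Delta_r(dx)\Delta_{r'}(dy)$, where all derivatives of $F$ are bounded by (A.6). Two applications of Lemma A.2(c) bound this by $C|I_r||I_{r'}|T^{-q}$. The double sum is thus $O(T^{-\delta})$.

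Let $\Theta_0=\int\psi\,d(\gamma_0\gamma_1\cdots\gamma_n)$, and let $\Theta_r$ be the same integral with $\gamma_r$ replaced by $\nu_r$. We have shown that, on $\mathcal G$,

$$\mathbb E\{\psi(S+\eta Z)\mid\xi\}=\Theta_0+\sum_{r=1}^n(\Theta_r-\Theta_0)+O(T^{-\delta}+T^{\kappa-1}n). \tag{A.7}$$

**Step 4: Proof of (iii).** Here $\Gamma=0$, the runs are the blocks, and the $v_{[r]}$ are independent uniform patterns. Lemma A.1 gives $\mathbb E\Theta_r=\alpha$ for every $r\ge0$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-cT/b}$, so $n\mathbb P(\mathcal G^c)=O(T^{-1})$. Taking expectations in (A.7) proves (iii).

**Step 5: Proof of (i).** Define

$$\Sigma=\eta^2I+\sum_rA_{[r]}\Omega_rA_{[r]}',\qquad\sigma^2=\eta^2+\operatorname{Var}S_0,\qquad D=\Sigma-\sigma^2I.$$

Then $c\le\sigma^2\le C$ and $|D|\le C$. The matrices $\omega_t=\operatorname{Cov}(w_t,\sum_{s=1}^Tw_s)$ are bounded, and $\Omega_r=\sum_{t\in I_r}\omega_t+O(1)$. Hence

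$$D=\sum_tA_t\omega_tA_t'-(\operatorname{Var}S_0)I+O(n/T).$$

On substituting $A_t=T^{-1/2}(v_t,-\Gamma)$, the nonrandom terms cancel. Each entry of $D$ is a sum of boundedly many sign averages and products of two sign averages, plus $O(n/T)$. With $r_T=1/b+b/T$, this gives

$$|\mathbb ED|+\mathbb E|D|^2+\mathbb E|\Gamma|^2\le Cr_T. \tag{A.8}$$

In particular, $\mathcal G_1=\mathcal G\cap\{|D|\le\sigma^2/4\}$ also satisfies (A.5).

For matrices $W$ within $\sigma^2/2$ of $\sigma^2I$, the function $\Psi_W(x)=\mathbb E\psi(x+W^{1/2}Z)$ has bounded derivatives of every order in $(x,W)$. Write $\Psi=\Psi_{\sigma^2I}$, and note that $\Psi(0)=\alpha$. A second-order expansion of $\Theta_0=\Psi_\Sigma(0)$ in $D$, together with (A.8), yields

$$|\mathbb E(\Theta_0\mathbf 1_{\mathcal G_1})-\alpha|\le C\{r_T+\mathbb P(\mathcal G_1^c)\}.$$

Next, $\Theta_r-\Theta_0=\int\Psi_{W_r}\,d\Delta_r$, where $W_r=\Sigma-A_{[r]}\Omega_rA_{[r]}'=\Sigma+O(b/T)$. Use the first bound of Lemma A.2(c) to replace $\Psi_{W_r}$ by $\Psi$, and the second to replace $\Gamma$ by zero. On $\mathcal G_1$,

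$$\sum_r(\Theta_r-\Theta_0)=\Xi+O\{T^{-\delta/2}(|D|+|\Gamma|+b/T)\},\qquad\Xi=\sum_r\int\Psi(xv_{[r]})\,\Delta_r^0(dx).$$

Here $\Delta_r^0$ is the law of $T^{-1/2}\sum_{t\in I_r}g_t$ minus the centered normal law with the same variance. By (A.8), the remainder has expectation at most $CT^{-\delta/2}r_T^{1/2}\le C(T^{-\delta}+r_T)$.

Changing the sign of an entire multiplier draw preserves both the law of $\xi$ and the runs. Given the runs, each $v_{[r]}$ is therefore a uniform pattern. By Lemma A.1 with one summand, the conditional mean of $\Psi(xv_{[r]})$ equals $\alpha$ for every $x$. Since $\Delta_r^0$ has total mass zero, $\mathbb E\Xi=0$. Lemma A.2(c) gives $|\Xi|\le C$, so $|\mathbb E(\Xi\mathbf 1_{\mathcal G_1})|\le C\mathbb P(\mathcal G_1^c)$. Combining these bounds with (A.5) and (A.7),

$$|\mathbb E\psi(S+\eta Z)-\alpha|\le C(T^{-\delta}+T^\kappa/b+b/T).$$

Finally, $\psi(S)\ne\psi(S+\eta Z)$ requires $|S_0\pm S_j+\eta(Z_0\pm Z_j)|\le\eta|Z_0\pm Z_j|$ for some $j$ and some sign. On $\mathcal G$, the variable inside the first modulus has a bounded density, by (A.6). The conditional probability of this event is thus $O(\eta\log T)$. As $\eta\log T\le CT^{(\kappa-1)/2}\le C(T^\kappa/b+b/T)$, part (i) follows.

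**Step 6: Proof of (ii).** Fix $\xi\in\mathcal G$. We bound the conditional probability that the two studentizations lead to different values of $\psi$. Tildes denote quantities computed from $\tilde w_t$. For the quarters $\mathcal T_1,\dots,\mathcal T_4$, put

$$R_i=1+\sum_{j=0}^B\Big|T^{-1/2}\sum_{t\in\mathcal T_i}\xi_{jt}\tilde w_t\Big|,\qquad R=\sum_{i=1}^4R_i,$$

so that $\|R\|_2\le C$. Also put

$$U_j=\frac1T\sum_{t,s}K_{ts}\xi_{jt}\xi_{js}\tilde g_t\tilde g_s,\qquad U=\frac1T\sum_r\Big(\sum_{t\in I_r}\tilde g_t\Big)^2.$$

The map $y\mapsto(T^{-1}\sum_{t,s}K_{ts}y_ty_s)^{1/2}$ is a seminorm bounded by $(MbT^{-1}\sum_ty_t^2)^{1/2}$. By Assumption 1(iv), outside an event of probability $O(T^{-1})$,

$$|S-\tilde S|\le T^{-1},\qquad|S_0|\le CR,\qquad|V_j^{1/2}-U_j^{1/2}|\le CR\sqrt{b/T}. \tag{A.9}$$

*A lower bound for $U$.* Truncate the $r$th square in $U$ at $C_1|I_r|$. For large $C_1$, (A.2) and Assumption 1(iii) show that the truncated square has mean at least $c|I_r|-C$. The sum of the truncated squares has mean at least $cT$. Its variance is at most $CTb$, because runs more than $m$ apart are independent. Hence $\mathbb P(U<c)\le Cb/T$.

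*The difference $U_j-U$.* Write $U_j-U=T^{-1}\sum_{t,s}d_{jts}\tilde g_t\tilde g_s$, where

$$d_{jts}=K_{ts}\xi_{jt}\xi_{js}-\mathbf 1\{t,s\text{ lie in the same run}\}.$$

We have $\sum_sd_{jts}^2\le Cb$. Put $\lambda_t=\sum_j\sum_{|s-t|\le m}|d_{jts}|$. Since $1-K_{ts}=2\mathbb P(\xi_t\ne\xi_s)$, Assumption 2 and $n\ge T/b$ give $\bar\lambda\le Cm^2n/T$. Define

$$N_i=\frac1T\sum_{t\in\mathcal T_i}\lambda_t\tilde g_t^2,\qquad F_{jii'}=\frac1T\sum_{t\in\mathcal T_i}\tilde g_t\sum_{s\in\mathcal T_{i'},\,s<t-m}d_{jts}\tilde g_s.$$

Then $|U_j-U|\le\sum_iN_i+2\sum_{i,i'}|F_{jii'}|$. Within a residue class of $t$ modulo $m+1$, the summands of $TF_{jii'}$ are orthogonal, and each has second moment at most $Cb$. Thus $\|F_{jii'}\|_2\le Cm\sqrt{b/T}$.

*Comparison of the decisions.* Let $\Lambda=R\sqrt{b/T}+\sum_iN_i+\sum_{j,i,i'}|F_{jii'}|$, so that $\mathbb E\Lambda\le C(m\sqrt{b/T}+\bar\lambda)$. Suppose that (A.9) holds, $U\ge c$, and $\Lambda$ is below a small constant. The last condition fails with probability at most $C\mathbb E\Lambda$. Then all $V_j$ are bounded away from zero, and

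$$V_j^{1/2}(z_0\pm z_j)=S_0\pm S_j+S_0\{(V_j/V_0)^{1/2}-1\}=S_0\pm S_j+O(R\Lambda).$$

The decisions can therefore differ only if $|\tilde S_0\pm\tilde S_j|\le CR\Lambda$ for some $j$ and some sign.

The product $R\Lambda$ is a sum of boundedly many nonnegative terms $W$, each involving at most three quarters. The remaining quarter contains at least $cT/\ell$ cells that lie more than $2m$ from its ends and on which $1\pm\xi_{jt}=2$. For these cells, $W$ is measurable with respect to the $\sigma$-field $\mathcal H$ of Lemma A.3. That lemma and (A.3) give

$$\mathbb P(|\tilde S_0\pm\tilde S_j|\le CW)\le C\,\mathbb E\min(W,1)+C\sqrt{\ell/T}.$$

By the Cauchy–Schwarz inequality, every term other than $W=R_iN_{i'}$ has mean at most $Cm\sqrt{b/T}$.

For the terms $R_iN_{i'}$, put $G_t=\sum_{|s-t|\le m}|\tilde w_s|$. Then $R_i\le R_{it}+CT^{-1/2}G_t$, where $R_{it}$ omits the dates within $m$ of $t$ and is independent of $\tilde g_t$. Using $\min(x,1)\le x^{q/3}$, Jensen's inequality and $1/2\le q/3\le1$, we obtain

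$$\mathbb E\min(R_iN_{i'},1)\le C\bar\lambda+C\sum_t(\lambda_tT^{-3/2})^{q/3}\mathbb EG_t^q\le C\bar\lambda+Cm^3T^{-\delta/2}\bar\lambda^{q/3}\le C\Big(T^{-\delta}+m^{10}\frac nT\Big).$$

Collect these bounds, average over $\xi$ and use (A.5). The decisions differ with probability at most $C(T^{-\delta}+m^{10}/b+m\sqrt{b/T})$. Part (ii) now follows from part (i). ∎

### A.3 Proof of Theorem 2

For a vector $y$, iid Rademacher signs $\xi_t$ and $a\ge0$, define

$$F(s,a)=\bar\Phi(a-s)+\bar\Phi(a+s),\qquad G(a;y)=\mathbb EF\Big(\sum_t\xi_ty_t,a\Big)=2\mathbb E\bar\Phi\Big(a-\sum_t\xi_ty_t\Big).$$

Let $a_\alpha(y)$ be the solution of $G(a;y)=\alpha$. It is smooth in $y$ and even in each coordinate.

**Lemma A.4 (A quadratic bound).** *Let $Y_t$ be finitely many independent mean-zero variables with $\sum_t\mathbb EY_t^2\le C_0$. There is a constant $C$, depending only on $C_0$, such that for all $\alpha\in(0,1)$,*

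$$\Big|\mathbb EF\Big(\sum_tY_t,a_\alpha(Y)\Big)-\alpha\Big|\le C\Big(\sum_t\mathbb E|Y_t|^q\Big)^2.$$

*Proof.* **Step 1: Interpolation.** For $\theta\in[-1,1]$, let $Y_t^\theta$ equal $\pm Y_t$ with probabilities $(1\pm\theta)/2$, independently over $t$. Put $R(\theta)=\mathbb EF(\sum_tY_t^\theta,a_\alpha(Y))$. This is an even polynomial with $R(0)=\alpha$, so it suffices to bound $R''$ on $[0,1]$.

Fix $i\ne j$, condition on the other coordinates, and put $s=\sum_{t\ne i,j}Y_t^\theta$. Write $a(x,y)$ for $a_\alpha$ when coordinates $i$ and $j$ equal $x$ and $y$. Differentiating the sign probabilities gives $R''(\theta)=\sum_{i\ne j}\mathbb E\{Y_iY_jH_{ij}(Y_i,Y_j)\}$, where

$$H_{ij}(x,y)=\frac14\int_{-1}^1\int_{-1}^1\partial_s^2F\{s+ux+vy,\,a(x,y)\}\,du\,dv.$$

The function $H=H_{ij}$ is bounded, smooth and even in each argument. Since $\mathbb EY_i=\mathbb EY_j=0$, we may replace it in the expectation by

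$$H^\circ(x,y)=H(x,y)-H(x,0)-H(0,y)+H(0,0).$$

**Step 2: Derivatives of the critical value.** Among the coordinates other than $i$ and $j$, remove one of largest modulus $J$, with $J=0$ if there is none. Let $s_-$ and $r_-$ be the sum and the Euclidean norm of the remaining $Y_t^\theta$. Put

$$L=1+|s_-|+r_-,\qquad\Lambda=1+|a(x,y)-J|+r_-+|x|+|y|.$$

Let $W$ be the Rademacher-weighted sum of all coordinates. At $a=a(x,y)$, put $f=\mathbb E\phi(a-W)=-\partial_aG/2$. The removed coordinate contributes $+J$ to $W$ with probability at least $1/2$. By Chebyshev's inequality for the other coordinates, $f\ge\frac38\phi(2\Lambda)$.

For $1\le p\le4$, a derivative of $G$ of order $p$ in $(a,x,y)$ is bounded by

$$C\,\mathbb E\{(1+|a-W|)^{p-1}\phi(a-W)\}\le C\Lambda^{p-1}f+C\phi(2\Lambda)\le C\Lambda^{p-1}f,$$

where the expectation has been split at $|a-W|=3\Lambda$. Implicit differentiation and induction on $p$ then bound the derivatives of $a(x,y)$ of order $p$ by $C\Lambda^{p-1}$.

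Every derivative of $F$ of orders two to six at $(s_1,a)$ is at most $Ce^{-(a-|s_1|)^2/4}$. For $s_1=s+ux+vy$,

$$|a-J|\le\big|a-|s_1|\big|+|s_-|+|x|+|y|.$$

The exponential factor absorbs powers of the first term. Hence the derivatives of $H$ of order $p\in\{2,4\}$ are at most $C(L+|x|+|y|)^{p-1}$.

Evenness now gives $|H^\circ|\le CL^3x^2y^2$ when $|x|,|y|\le1$. It gives $|H^\circ|\le CL|x|y^2$ when $|y|\le1<|x|$, and similarly with the roles reversed. In the remaining case $|H^\circ|\le C$. In all cases,

$$|xyH^\circ(x,y)|\le CL^3|x|^q|y|^q.$$

**Step 3: Moments of the trimmed sum.** As $L$ is independent of $(Y_i,Y_j)$, it remains to show that $\mathbb EL^3\le C$. Because the largest coordinate was removed, $r_-^4\le\sum_{t\ne t'}Y_t^2Y_{t'}^2$, and so $\mathbb Er_-^4\le C_0^2$. The count $N=\#\{t:|Y_t|>1\}$ is a sum of independent indicators with bounded mean, so $\mathbb EN^6\le C$. Finally,

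$$|s_-|\le1+\Big|\sum_{t\ne i,j}Y_t^\theta\mathbf 1\{|Y_t|\le1\}\Big|+r_-N^{1/2}.$$

The truncated sum has bounded summands, mean and variance, and hence a bounded fourth moment. Hölder's inequality gives $\mathbb E(r_-^3N^{3/2})\le(\mathbb Er_-^4)^{3/4}(\mathbb EN^6)^{1/4}\le C$. ∎

*Proof of Theorem 2.* By Assumption 3, we may write $g_t=\iota_tU_t+(1-\iota_t)W_t$ with all variables independent. Here $\iota_t$ is Bernoulli with mean $M^{-2}$, $U_t$ is uniform on $[-M^{-1},M^{-1}]$, $\mathbb EW_t=0$ and $\mathbb E|W_t|^q\le2M^q$.

Let $\mathcal A$ be generated by the $\iota_t$ and $|U_t|$, and put $\sigma^2=T^{-1}\sum_t\iota_tU_t^2$. Given $\mathcal A$, the sum $T^{-1/2}\sum_t\iota_tU_t$ and its bootstrap counterpart have the same law $\mathcal L$. Its characteristic function is $\varphi(u)=\prod_t\cos(\iota_tU_tu/\sqrt T)$. For $|u|\le\sqrt T$,

$$|\varphi(u)-e^{-\sigma^2u^2/2}|\le CT^{-1}u^4e^{-\sigma^2u^2/2}.$$

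For $|u|>\sqrt T$ we have $\mathbb E|\varphi(u)|\le e^{-cT}$, because $\sup_{|x|\ge1}\mathbb E|\cos xU_t|<1$. Use (A.4) and the inequalities of Markov and Chebyshev. On an event in $\mathcal A$ of probability $1-O(T^{-1})$, we obtain $\sigma^2\ge c$, and $\mathcal L$ is within $C/T$ of $N(0,\sigma^2)$ in Kolmogorov distance. This gain from random weights is the effect studied by Klartag and Sodin (2012).

On that event, put $Y_t=(1-\iota_t)W_t/(\sigma\sqrt T)$. Replacing $\mathcal L$ by the normal law in the bootstrap sum gives $|\hat p-G(|S_0|/\sigma;Y)|\le C/T$. The same replacement in the observed sum gives, uniformly in $\alpha$,

$$\mathbb P\{G(|S_0|/\sigma;Y)\le\alpha\mid\mathcal A,Y\}=F\Big(\sum_tY_t,a_\alpha(Y)\Big)+O(T^{-1}).$$

Apply Lemma A.4 given $\mathcal A$, at the levels $\alpha\pm C/T$. If a level falls outside $(0,1)$, the corresponding inequality is trivial. Since $\sum_t\mathbb E(|Y_t|^q\mid\mathcal A)\le CT^{-\delta/2}$, the first assertion follows.

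For finite $B$, break ties with independent uniform labels. Given the data and the label of $S_0$, the number of draws ranked above $|S_0|$ is binomial with parameters $(B,\hat p)$, for an admissible $\hat p$. The rejection probability is therefore $\mathbb P(\hat p\le\zeta)$, where $\zeta\sim\mathrm{Beta}(k,B+1-k)$ is independent of $\hat p$. As $\mathbb E\zeta=k/(B+1)$, the second assertion follows from the first. ∎

### A.4 Proofs of the lower bounds

Both proofs use rare contamination, in the manner of Bahadur and Savage (1956). Fix $J\ge1$ and let $0\le\lambda\le\lambda_T=J^{-q}T^{-\delta/2}$. Take independent variables $u_t\sim N(0,1)$, $\iota_t\sim\mathrm{Bernoulli}(\lambda/T)$ and Rademacher signs $s_t$. Consider

$$g_t=u_t+J\sqrt T\,\iota_ts_t \tag{A.10}$$

and

$$g_t=u_t+J\sqrt T\,(\iota_t-\lambda/T). \tag{A.11}$$

Since $\|J\sqrt T\iota_t\|_q\le1$, both laws belong to $\mathcal P_T$ for large $T$. The probabilities of no outlier, one outlier and several outliers are $1-\lambda+O(\lambda^2)$, $\lambda+O(\lambda^2)$ and $O(\lambda^2)$. Write $R(\lambda)$ for the rejection probability.

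*Proof of Theorem 3.* **Step 1: The limit with one outlier.** Use (A.10), and condition on a single outlier at date $\tau$. The test is invariant under a global sign change, so we may take the outlier positive.

Given the multipliers, $(T^{-1/2}\sum_t\xi_{jt}u_t)_{j=0}^B$ is Gaussian, and its covariance matrix tends to $I$ in probability. The quadratic form $T^{-1}\sum_{t,s}K_{ts}\xi_{jt}\xi_{js}u_tu_s$ has conditional mean $T^{-1}\sum_t\xi_{jt}^2$, which tends to one in probability. Its expected conditional variance is at most $CT^{-2}\sum_{t,s}K_{ts}^2=o(1)$. The cross term with the outlier has second moment at most $CJ^2T^{-1}\sum_sK_{\tau s}^2=o(1)$.

Recentering changes $S_j$ by $\bar\xi_jS_0=o_p(1)$. It changes $V_j^{1/2}$ by $o_p(1)$, because $T^{-1}\sum_te_{jt}^2=O_p(T^{-1})$ and the matrix $(K_{ts})$ has norm $o(T)$. Hence, along any sequence of dates $\tau$,

$$(S_j,V_j)_{j=0}^B\ \xrightarrow{d}\ (\zeta_jJ+Z_j,\ \zeta_j^2J^2+1)_{j=0}^B,$$

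where $\zeta_0=1$ and $\zeta_1,\dots,\zeta_B$ are iid with law $F$. The limiting statistics have no ties, so the conditional rejection probability converges to a number $r(J)$. With no outlier, the same argument gives the limit $\alpha$. Thus

$$R(\lambda_T)-R(0)=\lambda_T\{r(J)-\alpha+o(1)\}.$$

It suffices to find one $J$ with $r(J)\ne\alpha$.

**Step 2: A dominant outlier.** Let $J\to\infty$ in the limit above. Given $Z_0$, the number of draws with $|z_j|>|z_0|$ converges to a binomial variable with parameters $(B,\Pi)$, where $\Pi$ is found below. If $r(J)\to\alpha$ at every level, the limiting count is uniform on $\{0,\dots,B\}$. Since $B\ge2$, its first two factorial moments then force $\operatorname{Var}\Pi=1/12$.

With fixed studentization,

$$\Pi=\mathbb P(|\zeta_1|>1)+\mathbb P(|\zeta_1|=1)\,\bar\Phi(Z_0).$$

Its variance is less than $1/12$, because $F$ is not Rademacher.

With recomputed studentization, $J(|z_j|-1)\to Z_j/\zeta_j$ if $\zeta_j\ne0$, while $|z_j|=|Z_j|$ if $\zeta_j=0$. Hence

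$$\Pi=\Pi_0(Z_0)+F(\{0\})\{2\bar\Phi(1)-1/2\},\qquad\Pi_0(x)=\mathbb E\bar\Phi(|\zeta_1|x).$$

For $x>0$, the function $y\mapsto\bar\Phi(x\sqrt y)$ is strictly convex. As $\zeta_1^2$ is nonconstant with mean one, Jensen's inequality gives

$$\bar\Phi(x)<\Pi_0(x)\le1/2\qquad(x>0). \tag{A.12}$$

Also $\Pi_0(-x)=1-\Pi_0(x)$. Therefore $\operatorname{Var}\Pi<\operatorname{Var}\bar\Phi(Z_0)=1/12$, which proves the first assertion.

For the second, let $\chi(u)=\mathbb P\{\mathrm{Bin}(B,u)<k\}$. The derivative $-\chi'(u)$ is proportional to $u^{k-1}(1-u)^{B-k}$. When $2k<B+1$, the function $\chi(u)+\chi(1-u)$ is thus strictly decreasing on $(0,1/2]$. If $F(\{0\})=0$, then (A.12) gives

$$\lim_{J\to\infty}r(J)=\mathbb E\chi\{\Pi_0(Z_0)\}<\mathbb E\chi\{\bar\Phi(Z_0)\}=\alpha.\qquad∎$$

*Proof of Theorem 4.* Use (A.11). Let $\beta_{1T}(\mu)$ be the rejection probability for iid $N(\mu/\sqrt T,1)$ data with $J\sqrt T$ added at a uniformly chosen date. Differentiating the Gaussian likelihood bounds the $p$th derivatives of $\beta_T$ and $\beta_{1T}$ by the $L^2$ norm of the $p$th Hermite polynomial, which is $\sqrt{p!}$. Consequently,

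$$
\begin{aligned}
R(\lambda)&=(1-\lambda)\beta_T(-J\lambda)+\lambda\beta_{1T}(-J\lambda)+O(\lambda^2)\\
&=a_0+a_1\lambda+\tfrac12\beta_T''(0)J^2\lambda^2+O(J\lambda^2+J^3\lambda^3),
\end{aligned}
$$

where $a_0$ and $a_1$ do not depend on $\lambda$ and the implied constants are absolute. A second difference removes the affine part:

$$R(0)-2R(\lambda_T/2)+R(\lambda_T)=\lambda_T^2\left\{\tfrac14\beta_T''(0)J^2+O(J+J^3\lambda_T)\right\}.$$

For a sufficiently large fixed $J$, the right side has modulus at least $\lambda_T^2$ for all large $T$. One of the three laws therefore has ERP at least $\lambda_T^2/4=J^{-2q}T^{-\delta}/4$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 4. For the upper bounds, choose $B$ and $k$ with $\alpha=k/(B+1)$. Apply Theorem 2, or Theorem 1(iii) with $\kappa=(1-\delta)/2$ and $b=\lfloor T^{1-\kappa}\rfloor$.

It remains to verify the curvature condition for the symmetric test. Under iid $N(\mu/\sqrt T,1)$ data, Step 1 of the proof of Theorem 3 applies with no outlier. The drift adds $\mu$ to $S_0$, and $o_p(1)$ to the other sums and to each $V_j^{1/2}$. Hence $(z_0,\dots,z_B)$ converges to $(\mu+Z_0,Z_1,\dots,Z_B)$ for every multiplier law, and

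$$\beta_T(\mu)\to\beta(\mu)=\mathbb E\chi\{2\bar\Phi(|\mu+Z_0|)\}.$$

The third derivatives of $\beta_T$ are uniformly bounded, so $\beta_T''(0)\to\beta''(0)$. Finally, $\beta''(0)=\operatorname{Cov}[Z_0^2,\chi\{2\bar\Phi(|Z_0|)\}]>0$, since both arguments are strictly increasing in $|Z_0|$. ∎
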